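# Upside-Down Reinforcement Learning in the Limit: Non-Convergence, PSPACE-Hardness, and a Provable Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Upside-down reinforcement learning (RL), goal-conditioned supervised learning, and online decision transformers share one loop: run a policy conditioned on a target, relabel each episode with its actual outcome, and refit. It has been open whether this loop converges in general stochastic environments, and how to characterize the environments in which it learns a useful policy. We show that the loop can simulate the iteration of any Boolean circuit, with horizon two, uniform targets, and a uniform initial policy. Its success probability can therefore oscillate forever between 0.01 and 0.99, and predicting whether it eventually succeeds is PSPACE-hard. Averaging over a replay buffer does not restore convergence. Adjusting the target after each transition does. The modified loop converges in every finite environment, at rate $O(1/K)$, to an attainable outcome distribution closest to the requested one.

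## 1 Introduction

Return-conditioned supervised learning (RCSL) treats RL as the prediction of actions from desired outcomes [1–3]. Its online forms alternate data collection with supervised fitting. They include upside-down RL (UDRL) [1, 2], goal-conditioned supervised learning (GCSL) [4], and the online decision transformer (ODT) [5].

In a stochastic environment, the actual outcome of an episode can differ from its target. The consequences for one round of learning are fairly well understood [6, 7]. Less is known about iteration, where each round's discrepancy becomes the next round's training data.

Štrupl et al. [8] showed that the loop can settle on a suboptimal policy, and asked for a characterization of when the learned policies are nonetheless useful. Štrupl et al. [9] listed the asymptotic behavior of UDRL, GCSL, and ODT as an open problem, and analyzed accumulation points near deterministic environments. Two questions remain for general environments. *Do the iterates converge? Can one tell from the environment whether they will become good?*

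**Our contributions.** We start from an idea that Wachi et al. [10] introduced for safe RL. They regard the relation between target and actual returns as a structured map, analyze it by weighting with the conditional return density, and compensate for it by tuning the targets online. We use this idea in two directions.

First, one random transition is enough to *program* the target-to-actual map. Iteration then executes the program, which answers both questions negatively (Theorem 1 and Corollary 1). Non-convergence persists under replay (Theorem 2).

Second, tuning the target after every transition, using the conditional outcome distribution, gives convergence in every finite environment (Theorem 3). It follows that the original loop always converges at horizon one, so horizon two is the exact threshold.

## 2 Related Work

**One round of RCSL.** Brandfonbrener et al. [6] bound the gap between target and actual returns under near-determinism. Wachi et al. [10] extend the bound to continuous vector returns. Paster et al. [7] show how conditioning confuses luck with skill.

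**Iterated RCSL.** The closest works are [8, 9] and Eysenbach et al. [11]. The counterexamples in [8, 11] establish suboptimality and the failure of monotone improvement. In the "divergence" example of [8], the policy is constant after the first round. The stability results of [9] concern neighborhoods of deterministic kernels. We know of no earlier non-convergent example or hardness result for this loop. With a single target, the loop becomes success conditioning, which is known to converge [12–14].

**Computation by learning dynamics.** PSPACE-hardness is known for predicting the simplex method [15] and online gradient descent [16]. Our circuit encoding uses standard dual-rail logic [17]. Our replay example adapts the three-species cycle and product potential of May and Leonard [18].

**Adjusting targets.** Lee et al. [19] resample the target at each step from an exponentially tilted return model. We use their sampling scheme with a different tilt. Our convergence proof follows the potential argument of Csiszár and Tusnády [20]. At horizon one, the update is Cover's portfolio algorithm [21].

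## 3 Problem Statement

Consider a Markov decision process with finite state and action sets, horizon $H$, and initial state $s_1$. A context is a history $x_t=(s_1,a_1,\dots,s_t)$. Each trajectory $\tau=x_{H+1}$ has an outcome $Z$, such as its return or final state.

**Iteration.** Fix a target distribution $\nu$. In round $k$, we draw $z\sim\nu$ and run $\pi_k(\cdot\mid\cdot,z)$ for a whole episode. Let $P_k$ be the resulting trajectory law. The next policy is

$$\pi_{k+1}(a\mid x,z)=P_k(a_t=a\mid x_t=x,\ Z=z). \tag{1}$$

Our results do not depend on how (1) is defined when the conditioning event is null. We also consider two variants.

- A run is **$\xi$-accurate** if each $\pi_{k+1}(\cdot\mid x,z)$ is within total variation distance $\xi$ of (1) and has support containing that of (1). This includes exact runs. It also includes the regularized recursion with mixing weight at most $\xi$, which [9] use to model ODT.
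- A run **with replay** replaces $P_k$ in (1) by $\bar P_k=(1-\alpha_k)\bar P_{k-1}+\alpha_kP_k$. Here $\alpha_0=1$, $\alpha_k\in(0,1]$, and $\sum_k\alpha_k=\infty$. Keeping all past data corresponds to $\alpha_k=1/(k+1)$.

**Goal.** We study the long-run behavior of $\pi_k$ and of the goal-reaching objective [4, 9]

$$J(\pi)=\sum_z\nu(z)\,\mathbb P^{\pi(\cdot\mid\cdot,z)}(Z=z).$$

## 4 Preliminaries

### 4.1 Return Conditioning

For a behavior policy $\beta$, let $f(z\mid x)$ and $f(z\mid x,a)$ be the probabilities of outcome $z$ when $\beta$ continues from $x$ or $(x,a)$. Bayes' rule gives the conditioned policy

$$\beta(a\mid x,z)=\beta(a\mid x)\,\frac{f(z\mid x,a)}{f(z\mid x)}. \tag{2}$$

### 4.2 Two-Step Environments

Our negative results use $H=2$. The final states are $N$ *goals* and a failure state $\bot$, and $\nu$ is uniform on the goals. Actions with identical transitions are called *copies*, and we add their probabilities.

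On these environments, (1) agrees with the episodic UDRL recursion of [8, 9] for every command that is actually issued. The proofs apply whether the policy sees the whole context or only the state. Giving the final states distinct rewards turns goal conditioning into return conditioning.

Write $\pi_k(a\mid y)=\pi_k(a\mid s_1,y)$ and $m_k^a(z)=P_k(a_1=a,Z=z)$. At the initial state, the exact update is

$$\pi_{k+1}(a\mid z)=\frac{m_k^a(z)}{\sum_b m_k^b(z)}. \tag{3}$$

## 5 Programming the Relation Between Target and Actual Outcomes

### 5.1 Wires

The following device turns targets in one set into actual outcomes in another. Fix a noise level $\eta\in(0,1/2]$.

**Definition 1 (Wire).** A wire $e=(a,I,O,c)$ consists of a first action $a$, nonempty sets of goals $I$ (the source) and $O$ (the destination) with $|I|<N-1$, and a weight $c>0$. For each $z\in O$, action $a$ leads with probability $c/|O|$ to a new state $(e,z)$. This state offers copies of two actions.

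- **Try** yields $z$ with probability $1-\eta$, and otherwise a uniform element of $I\cup\{z\}$.
- **Quit** yields $\bot$ with probability $1-\eta$, and otherwise a uniform goal outside $I\cup\{z\}$.

We call second-step branches of probability $\eta$ *noise*. All noise together contributes at most $\eta P_k(a_1=a)$ to any $m_k^a(z)$.

**Lemma 1 (Relation between targets and outcomes).** *Let $\pi_0$ be uniform. Apart from noise, a wire $e=(a,I,O,c)$ produces only goals $z\in O$, and contributes $\kappa_e u_k(e,z)$ to $m_k^a(z)$, where*

$$\kappa_e=\frac{(1-\eta)c|I|}{N|O|},\qquad u_k(e,z)=\frac1{|I|}\sum_{y}\pi_k(a\mid y)\,\pi_k(\mathrm{try}\mid(e,z),y).$$

*For $k\ge1$, in an exact run with or without replay,*

$$u_k(e,z)=\frac1{|I|}\sum_{y\in I\cup\{z\}}\pi_k(a\mid y). \tag{4}$$

*In a $\xi$-accurate run, (4) holds up to an error of $N\xi/|I|$.*

*Proof.* The first claim follows by summing over the target $y$.

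A trajectory of positive probability that ends in a goal $y$ keeps positive probability in the next round, because it can be repeated under target $y$. Every goal can be produced at every wire state, so the conditionals there are always defined.

The goals produced by try and quit are disjoint. Hence the conditional at $(e,z)$ chooses try exactly when $y\in I\cup\{z\}$. This gives (4). In a $\xi$-accurate run, each of the $N$ summands changes by at most $\xi$. ∎

We call $u_k(e,z)$ the *load* of the wire. Intuitively, a wire measures how often $a$ is chosen for targets in $I$, and credits $a$ with a proportional number of outcomes in $O$. Wires therefore provide nonnegative linear maps, while (3) provides division.

### 5.2 Non-Convergence and Hardness

**Theorem 1 (Universality).** *Let $F:\{0,1\}^d\to\{0,1\}^d$ be given by a Boolean circuit, let $b\in\{0,1\}^d$, and let $\varepsilon\in(0,1/2)$. Write $o_t$ for the first bit of $F^t(b)$.*

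*In time polynomial in the circuit size and $1/\varepsilon$, one can construct a two-step environment, a polynomially bounded integer $T$, and an inverse-polynomial $\xi>0$ with the following properties. The optimal objective is at least $1-\varepsilon$. Every $\xi$-accurate run from the uniform policy satisfies*

$$|J(\pi_{tT+1})-o_t|\le\varepsilon\qquad\text{for all }t\ge1.$$

*If $o_t=o_{t+1}$, then $|J(\pi_k)-o_t|\le\varepsilon$ whenever $tT+1\le k\le(t+1)T+1$.*

The proof is in Appendix A. Two first actions compete for groups of goals, and the winner in a pair of groups encodes a bit. The construction corrects small errors as it runs, so the simulation remains valid forever.

**Corollary 1.** *The following hold for iteration (1) with horizon two, uniform targets, and a uniform initial policy.*

1. *There is an environment with $\liminf_kJ(\pi_k)\le0.01$ and $\limsup_kJ(\pi_k)\ge0.99$.*
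2. *Given the transition table, it is PSPACE-hard to distinguish $\liminf_kJ(\pi_k)\ge0.99$ from $\limsup_kJ(\pi_k)\le0.01$.*
3. *There are environments of arbitrarily large size $M$ in which $J(\pi_k)\le0.01$ for $2^{M^{\Omega(1)}}$ consecutive rounds, although $J(\pi_k)\ge0.99$ for all sufficiently large $k$.*

*Proof.* Apply Theorem 1 with $\varepsilon=0.01$. For part 1, let $F$ negate one bit. For part 2, let $F$ perform one step of a polynomial-space Turing machine, with halting configurations fixed and the first bit indicating acceptance. For part 3, use a machine that counts to $2^d$ and then accepts. ∎

By part 2, no polynomial-time criterion characterizes the environments in which the loop eventually learns a useful policy, unless P = PSPACE.

One might expect a replay buffer to damp the oscillations. The next theorem, proved in Appendix B, rules this out.

**Theorem 2 (Replay).** *There is a two-step environment in which, from the uniform policy and under every replay schedule, the sequence $\pi_k(\cdot\mid s_1,z)$ fails to converge for every goal $z$.*

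## 6 Provably Convergent Return Conditioning

We now ask whether better targets can repair the loop. We seek an outcome distribution as close to $\nu$ as the environment permits. Tuning only the initial target is insufficient, as a variant of the gambling example of [7] shows.

**Proposition 1.** *For every $n\ge4$, there are a two-step environment and an attainable outcome law $\nu$ with the following property. Condition any full-support behavior policy, and run it with any distribution of initial targets, each held fixed for the episode. The resulting outcome law is at total variation distance at least $1-3/n$ from $\nu$.*

*Proof.* The second state $s$ is uniform on $\{1,\dots,n\}$. Action $a\in\{1,\dots,n\}$ yields $(a,1)$ or $(a,0)$. The former has probability $1-1/n$ if $a=s$, and $1/n$ otherwise. Let $\nu$ be the law obtained by playing $a=s$.

A target determines the action, so a conditioned policy acts independently of $s$. Its outcome has second coordinate 1 with probability at most $2/n$, compared with $1-1/n$ under $\nu$. ∎

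### 6.1 Online Retargeting

Let $\beta_k$ be the current behavior policy, with conditional outcome probabilities $f_k$. One round has three steps.

1. Fit the conditioned policy (2) and the outcome model $f_k$.
2. Compare requested and actual frequencies by setting $\lambda_k(z)=\nu(z)/f_k(z\mid s_1)$, with $\lambda_k=0$ outside the support of $\nu$.
3. At every context $x_t$, draw a new target $z_t$ with probability proportional to $\lambda_k(z)f_k(z\mid x_t)$, and play $\beta_k(\cdot\mid x_t,z_t)$. If all these weights vanish, play $\beta_k(\cdot\mid x_t)$.

Step 3 defines $\beta_{k+1}$. Its first target has law $\nu$, as in (1). Later targets take account of the transitions observed so far.

### 6.2 Theoretical Guarantees on Convergence and Optimality

For a context-dependent policy $\pi$, let $P^\pi$ and $p^\pi$ be its trajectory and outcome laws. Define

$$\mathcal L(\pi)=D_{\rm KL}(\nu\,\|\,p^\pi),\qquad C_\pi=\max_{\tau:P^{\beta_0}(\tau)>0}\frac{P^\pi(\tau)}{P^{\beta_0}(\tau)}.$$

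**Assumption 1 (Initial support).** The policy $\beta_0$ gives every action positive probability, and $\mathcal L(\beta_0)<\infty$.

**Theorem 3 (Convergence).** *Under Assumption 1, with exact fitting, $\mathcal L(\beta_k)$ is non-increasing. For every policy $\pi$ and every $K\ge0$,*

$$\mathcal L(\beta_K)\le\mathcal L(\pi)+\frac{\log C_\pi}{K+1}.$$

*Moreover, $P^{\beta_k}$ converges to the trajectory law of a minimizer of $\mathcal L$.*

See Appendix C for the proof. No near-determinism is required. For uniform $\beta_0$ and at most $A$ actions per state, $\log C_\pi\le H\log A$.

**Corollary 2 (Sharp horizon threshold).** *Suppose that every transition except the last is deterministic, which always holds when $H=1$. Start (1) from a target-independent policy satisfying Assumption 1. Then $P_k$ obeys the conclusions of Theorem 3, and $J(\pi_k)$ converges.*

Non-convergence thus requires a random transition followed by a decision. By Corollary 1, one such transition per episode suffices.

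## 7 Conclusion

The loop shared by UDRL, GCSL, and ODT need not converge, and predicting its eventual performance is PSPACE-hard. The cause is that the target stays fixed across a random transition, which lets the environment redirect targets into other outcomes. Adjusting targets during the episode restores convergence.

**Limitations.** Our examples are worst-case constructions with very large constants, and do not show how common oscillation is in practice. We analyze the recursion of [8, 9], without implementation details such as prioritized buffers. Under replay, we prove non-convergence but not hardness. Theorem 3 assumes exact fitting and optimizes the distribution of outcomes, which is a different objective from $J$.

## References

1. J. Schmidhuber. Reinforcement learning upside down. arXiv:1912.02875, 2019.
2. R. K. Srivastava et al. Training agents using upside-down reinforcement learning. arXiv:1912.02877, 2019.
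3. L. Chen et al. Decision transformer: Reinforcement learning via sequence modeling. NeurIPS, 2021.
4. D. Ghosh et al. Learning to reach goals via iterated supervised learning. ICLR, 2021.
5. Q. Zheng, A. Zhang, and A. Grover. Online decision transformer. ICML, 2022.
6. D. Brandfonbrener et al. When does return-conditioned supervised learning work for offline reinforcement learning? NeurIPS, 2022.
7. K. Paster, S. McIlraith, and J. Ba. You can't count on luck. NeurIPS, 2022.
8. M. Štrupl et al. Upside-down reinforcement learning can diverge in stochastic environments with episodic resets. arXiv:2205.06595, 2022.
9. M. Štrupl et al. On the convergence and stability of upside-down reinforcement learning, goal-conditioned supervised learning, and online decision transformers. arXiv:2502.05672, 2025.
10. A. Wachi, K. Miyaguchi, T. Tanabe, R. Sato, and Y. Akimoto. A provable approach for end-to-end safe reinforcement learning. arXiv:2505.21852, 2025.
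11. B. Eysenbach et al. Imitating past successes can be very suboptimal. NeurIPS, 2022.
12. M. Štrupl et al. Reward-weighted regression converges to a global optimum. AAAI, 2022.
13. D. Russo. Success conditioning as policy improvement. ICML, 2026.
14. M. Brun and X. A. Sun. On the convergence of success conditioning for policy optimization. arXiv:2610.03642, 2026.
15. J. Fearnley and R. Savani. The complexity of the simplex method. STOC, 2015.
16. V. Chatziafratis, T. Roughgarden, and J. Wang. On the computational power of online gradient descent. COLT, 2019.
17. L. Goldschlager. The monotone and planar circuit value problems are log space complete for P. SIGACT News, 1977.
18. R. May and W. Leonard. Nonlinear aspects of competition between three species. SIAM J. Appl. Math., 1975.
19. K.-H. Lee et al. Multi-game decision transformers. NeurIPS, 2022.
20. I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. Statistics & Decisions, Suppl. 1, 1984.
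21. T. Cover. An algorithm for maximizing expected log investment return. IEEE Trans. Inf. Theory, 1984.

# Appendix

## A Proof of Theorem 1

### A.1 The Boolean Network

Write $+$ for true and $-$ for false, and set $q=\lceil10/\varepsilon\rceil$. Represent each bit together with its negation. By De Morgan's laws, $F$ then has a circuit of two-input AND and OR nodes.

By inserting one-input COPY nodes, arrange this circuit in layers $0,\dots,T-1$, with $T\ge2q^3$, such that:

- each layer reads only the preceding layer;
- every input of an AND or OR node is a COPY node;
- layer 0 holds the circuit's inputs and consists of COPY nodes reading its outputs from layer $T-1$.

Both $T$ and the number $V$ of nodes are polynomially bounded. At time 0, give every node its value in the evaluation of $F(b)$. Afterwards, update all nodes simultaneously. At every time $k\ge1$, layer 0 then holds $F^{\lceil k/T\rceil}(b)$. Let $v^\star$ be its node for the first bit.

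### A.2 The Environment

Set

$$\ell=2^{-23}/q,\qquad n=4/\ell,\qquad N=qVn,\qquad \eta=\xi=N^{-4}.$$

Give each node $v$ two groups of goals, $G_v^+$ and $G_v^-$, with all groups disjoint. They have size $n$, except that the groups of $v^\star$ have size $Vn=N/q$. The remaining goals form $G_{\rm out}$, so $\nu(G_{\rm out})\ge1-4/q$.

Each node has two gains:

| Node type | $\theta_v^+$ | $\theta_v^-$ |
|---|---|---|
| COPY | $2^{12}\ell$ | $2^{12}\ell$ |
| OR | $32$ | $16\ell$ |
| AND | $16\ell$ | $32$ |

There are two first actions, $\sigma\in\{+,-\}$. Action $\sigma$ has the following successors.

1. **Main state.** With probability $1-2/q$, it leads to $s^\sigma$, which has one action for each goal. An action $y\in G_{\rm out}$ yields $y$ at $s^+$, and a uniform element of $G_{\rm out}$ at $s^-$. Any other action $y$ yields $y$ with probability $\eta$, which counts as noise, and otherwise $\bot$.
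2. **Output wire.** This is $(\sigma,G_{v^\star}^\sigma,G_{\rm out},1/q)$.
3. **Internal wires.** For each node $v$ and each input $i$ of $v$, there are two wires with source $I=G_i^\sigma$. One has destination $G_v^\sigma$ and weight $\theta_v^\sigma/(qV|I|)$. The other has destination $G_v^{-\sigma}$ and weight $1/(qV|I|)$.
4. **Dead end.** The internal weights sum to at most $128/(qn)\le1/q$. The remaining probability goes to a state that always yields $\bot$.

Every wire state has $N$ actions. If its source is $I=G_i^\sigma$, the number of copies of try is $2|I|$ when node $i$ initially has value $\sigma$, and 2 otherwise. Under the uniform policy, its load is therefore 1 or $1/|I|$, respectively.

The transition table has polynomial size. Playing $+$ and then choosing the target at $s^+$ achieves $J\ge1-6/q$.

### A.3 Absorbing Small Errors

Let $k\ge1$ and $z\in G_{\rm out}$. At $s^+$, the exact conditional plays its target. At $s^-$, it plays an action in $G_{\rm out}$ exactly when the target lies in $G_{\rm out}$. Hence $s^\sigma$ contributes

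$$\frac{1-2/q}{N}\,w^\sigma \tag{5}$$

to $m_k^\sigma(z)$, up to an error of $\xi$. Here $w^+=\pi_k(+\mid z)$, and $w^-$ is the mean of $\pi_k(-\mid\cdot)$ over $G_{\rm out}$.

Every wire satisfies $\kappa_e\ge N^{-3}$. Indeed, an internal wire has $\kappa_e\ge8\ell/(qVN^2)=32N^{-3}$, and an output wire has $\kappa_e\ge1/(2q^2N)$.

For each pair $(\sigma,z)$, absorb the noise and any error in (5) into the load of one wire contributing to $m_k^\sigma(z)$. This changes that load by at most $2/N$. From now on, all loads are adjusted in this way. Loads of internal wires remain nonnegative.

By Lemma 1, for $k\ge1$, a load with source $G_i^\sigma$ differs from the mean of $\pi_k(\sigma\mid\cdot)$ over that source by at most

$$2/n+2/N\le\ell. \tag{6}$$

### A.4 The Policy Follows the Network

Set $\ell_v=\ell$ for COPY nodes and $\ell_v=256\ell$ for other nodes. Consider two statements.

- $(\mathrm A_k)$: In round $k$, every load with source $G_i^\sigma$ lies in $[1/2,2]$ if node $i$ has value $\sigma$ at time $k$, and is at most $2\ell_i$ otherwise.
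- $(\mathrm B_k)$: If node $v$ has value $\sigma$ at time $k$, then $\pi_k(\sigma\mid\cdot)\ge3/4$ on $G_v^\sigma$ and $\pi_k(-\sigma\mid\cdot)\le\ell_v$ on $G_v^{-\sigma}$.

The choice of copies gives $(\mathrm A_0)$. For $k\ge1$, (6) shows that $(\mathrm B_k)$ implies $(\mathrm A_k)$. It remains to derive $(\mathrm B_{k+1})$ from $(\mathrm A_k)$.

For a goal $z$ in a group of $v$, let $U^\pm(z)$ be the sum of the loads at $z$ of the wires with first action $\pm$. By the choice of weights,

$$\frac{m_k^\sigma(z)}{m_k^{-\sigma}(z)}=\theta_v^\sigma\,\frac{U^\sigma(z)}{U^{-\sigma}(z)}\qquad(z\in G_v^\sigma). \tag{7}$$

By (3), this ratio gives the odds of $\sigma$ under the exact update.

*COPY nodes.* Suppose the input has value $\sigma$. On both groups, $U^\sigma\ge1/2$ and $U^{-\sigma}\le512\ell$. The odds of $\sigma$ on $G_v^\sigma$ are at least $2^{12}\ell/(1024\ell)=4$. The odds of $-\sigma$ on $G_v^{-\sigma}$ are at most $2^{22}\ell^2\le\ell/2$.

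*AND and OR nodes.* Let $\sigma=+$ for OR and $\sigma=-$ for AND. Both inputs are COPY nodes.

- If some input has value $\sigma$, the new value is $\sigma$. Here $U^\sigma\ge1/2$ and $U^{-\sigma}\le4$. The odds of $\sigma$ on $G_v^\sigma$ are at least 4, and those of $-\sigma$ on $G_v^{-\sigma}$ are at most $128\ell$.
- Otherwise, the new value is $-\sigma$. Here $U^\sigma\le4\ell$ and $U^{-\sigma}\ge1$. The odds of $-\sigma$ on $G_v^{-\sigma}$ are at least 4, and those of $\sigma$ on $G_v^\sigma$ are at most $128\ell$.

In every case, the action matching the new value has probability at least $4/5-\xi\ge3/4$ on its group. The opposite action has probability at most $\ell_v/2+\xi\le\ell_v$ on its group. This proves $(\mathrm B_{k+1})$, so $(\mathrm A_k)$ holds for all $k$.

### A.5 The Objective Follows the Output

Suppose that $v^\star$ has value $\sigma$ at time $k\ge1$, and let

$$\Delta_k=\max_{z\in G_{\rm out}}\pi_k(-\sigma\mid z).$$

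For $z\in G_{\rm out}$, Lemma 1 and (5) give

$$m_k^\pm(z)=\frac{1-2/q}{N}\,(w^\pm+\gamma u^\pm),\qquad \gamma=\frac{(1-\eta)N}{q^2(1-2/q)|G_{\rm out}|}\ge\frac1{q^2},$$

where $u^\pm$ are the loads of the output wires. We have $w^{-\sigma}\le\Delta_k$ and $w^\sigma\ge1-\Delta_k$. By $(\mathrm A_k)$, also $u^{-\sigma}\le2\ell$ and $u^\sigma\ge1/2$. Keeping the same $\sigma$ in the definition of $\Delta_{k+1}$, we obtain

$$\Delta_{k+1}\le\frac{\Delta_k+2\gamma\ell}{1+\gamma/2}+\xi.$$

After $T$ or more consecutive rounds with value $\sigma$, it follows that

$$\Delta\le(1+\gamma/2)^{-T}+4\ell+\xi(1+2/\gamma)\le2/q.$$

The first term is at most $1/q$ by Bernoulli's inequality and $T\ge2q^3$.

Thus, with probability at least $1-8/q$, the target lies in $G_{\rm out}$, the first action is $\sigma$, and the next state is $s^\sigma$. At $s^+$, the target is then reached with probability at least $1-\xi$. At $s^-$, it is reached with probability at most $1/|G_{\rm out}|$.

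Hence $J\ge1-9/q$ if $\sigma=+$, and $J\le9/q$ if $\sigma=-$. Since $v^\star$ holds $o_t$ at times $(t-1)T+1,\dots,tT$, both claims follow. ∎

## B Proof of Theorem 2

**Environment.** Use three first actions $a\in\mathbb Z_3$ and three groups $G_0,G_1,G_2$, each with $n=10^4$ goals. Set $\eta=10^{-9}$ and

$$W_{jj}=1,\qquad W_{j,j+1}=1.2,\qquad W_{j,j-1}=0.99.$$

For every $a$ and $j$, include the wire $(a,G_a,G_j,W_{ja}/4)$. The remaining probability goes to a dead end. Each wire state has one copy of try and two of quit. First action 0 has 998 copies, and the others have one each.

**Reduced dynamics.** Let $r_{k,a}$ be the mean of $\pi_k(a\mid\cdot)$ over $G_a$. Bars denote replay averages. We show by induction that

$$\pi_k(a\mid z)\le2r_{k,a}\qquad\text{for every goal }z. \tag{8}$$

This holds for $k=0$, when the loads equal $r_{0,a}$. If (8) holds in round $k$, then the loads of action $a$ lie in $[r_{k,a},(1+2/n)r_{k,a}]$, and its noise contribution is at most $2\eta r_{k,a}$. With $\kappa=(1-\eta)/(12n)$, Lemma 1 gives

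$$\kappa W_{ja}r_{k,a}\le m_k^a(z)\le1.001\,\kappa W_{ja}r_{k,a}\qquad(z\in G_j).$$

If (8) holds through round $k$, these inequalities also hold for the replay averages. Put $S_k=\sum_a\bar r_{k,a}$ and $y_k=\bar r_k/S_k$. Then, within a factor of $1.001$,

$$\pi_{k+1}(a\mid z)\quad\text{equals}\quad\frac{W_{ja}\,y_{k,a}}{(Wy_k)_j}\qquad(z\in G_j). \tag{9}$$

For fixed $a$, any two of these probabilities have ratio at most $(1.001\cdot1.2/0.99)^2<2$. This proves (8) in round $k+1$.

Taking $j=a$ in (9) gives $r_{k+1,a}=y_{k,a}g_{k,a}$, where $g_{k,a}$ is within a factor of $1.001$ of $1/(Wy_k)_a$. In particular, $g_{k,a}\in[0.8,1.02]$ and $S_k\le2$. The replay update becomes

$$y_{k+1,a}=\frac{y_{k,a}(1-\rho_k+\rho_kg_{k,a})}{1-\rho_k+\rho_k\sum_by_{k,b}g_{k,b}},\qquad \rho_k=\frac{\alpha_{k+1}}{\alpha_{k+1}+(1-\alpha_{k+1})S_k}. \tag{10}$$

Since $\rho_k\ge\alpha_{k+1}/2$, we have $\sum_k\rho_k=\infty$.

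**The smallest coordinate tends to zero.** Let $\Pi_k=y_{k,0}y_{k,1}y_{k,2}$, so that $\Pi_0\le10^{-6}$. By convexity, $\sum_a1/(Wy)_a$ is maximized at a vertex of the simplex. Therefore

$$\frac13\sum_ag_{k,a}\le\frac{1.001}{3}\Bigl(1+\frac1{1.2}+\frac1{0.99}\Bigr)\le0.949.$$

If $\Pi_k\le10^{-6}$, the smallest coordinate $\mu$ of $y_k$ is at most $0.01$. Thus

$$\sum_{a<b}y_{k,a}y_{k,b}\le(1-\mu)^2/4+\mu(1-\mu)\le0.255.$$

On the simplex, $y^\top Wy=1+0.19\sum_{a<b}y_ay_b$. Jensen's inequality now gives

$$\sum_ay_{k,a}g_{k,a}\ge\frac1{1.001\,y_k^\top Wy_k}\ge0.952.$$

Applying the AM–GM inequality to (10), we get

$$\Pi_{k+1}\le\Pi_k\Bigl(\frac{1-0.051\rho_k}{1-0.048\rho_k}\Bigr)^3\le\Pi_k(1-0.003\rho_k).$$

By induction, this holds for all $k$. Hence $\Pi_k\to0$ and $\min_ay_{k,a}\to0$.

**No fixed coordinate tends to zero.** Suppose that $y_{k,j+2}\to0$. Then

$$\liminf_k\frac{(Wy_k)_j}{(Wy_k)_{j+1}}\ge\frac1{0.99},$$

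so eventually $g_{k,j+1}\ge1.005\,g_{k,j}$. By (10) and $\sum_k\rho_k=\infty$, the ratio $y_{k,j+1}/y_{k,j}$ tends to infinity. Hence $y_{k,j}\to0$. Repeating the argument forces all three coordinates to zero, which is impossible.

By (9), $\pi_{k+1}(a\mid z)$ is within a constant factor of $y_{k,a}$. The smallest of the three action probabilities therefore tends to zero, while no fixed one does. Such a sequence cannot converge. ∎

## C Proofs of Theorem 3 and Corollary 2

Write $P_k=P^{\beta_k}$ and $\mathcal L_k=\mathcal L(\beta_k)$. Define

$$h_k(x)=\sum_z\lambda_k(z)f_k(z\mid x),\qquad h_k(x,a)=\sum_z\lambda_k(z)f_k(z\mid x,a).$$

Then $h_k(s_1)=1$ and $h_k(x_{H+1})=\lambda_k(Z)$. By (2), whenever $h_k(x)>0$,

$$\beta_{k+1}(a\mid x)=\beta_k(a\mid x)\,h_k(x,a)/h_k(x). \tag{11}$$

Call a trajectory *relevant* if it has positive probability under $P_0$ and its outcome lies in the support of $\nu$. By induction, relevant trajectories keep positive probability, and on them

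$$P_{k+1}=P_kR_k,\qquad R_k=\prod_{t=1}^H\frac{h_k(x_t,a_t)}{h_k(x_t)}>0.$$

As in the analysis of [10], weighting by the outcome likelihood cancels the denominators in Bayes' rule.

**Lemma 2.** *Every policy $\pi$ satisfies*

$$\sum_{\tau\ \mathrm{relevant}}P^\pi(\tau)\,\frac{\lambda_k(Z)}{R_k(\tau)}\le1.$$

*Proof.* Telescoping gives

$$\frac{\lambda_k(Z)}{R_k}=\prod_{t=1}^H\frac{h_k(x_{t+1})}{h_k(x_t,a_t)}.$$

Set a factor to zero when its denominator vanishes. Given $(x_t,a_t)$, each factor has mean at most one, regardless of the policy. Taking conditional expectations from $t=H$ down to $t=1$ proves the claim. ∎

### C.1 Proof of Theorem 3

**Rate.** We may assume $\mathcal L(\pi)<\infty$. Define the probability law

$$Q^\pi(\tau)=P^\pi(\tau)\,\nu(Z)/p^\pi(Z)$$

on relevant trajectories. Put $Q_k=Q^{\beta_k}$ and $\Phi_k=D_{\rm KL}(Q^\pi\|P_k)$. Since $Z$ has law $\nu$ under $Q^\pi$,

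$$\Phi_k=\mathcal L_k+D_{\rm KL}(Q^\pi\|Q_k). \tag{12}$$

Jensen's inequality and Lemma 2 give

$$\mathbb E_{Q^\pi}\log\frac{p^\pi(Z)\lambda_k(Z)}{\nu(Z)R_k}\le0.$$

Equivalently,

$$\Phi_k-\Phi_{k+1}=\mathbb E_{Q^\pi}\log R_k\ge\mathcal L_k-\mathcal L(\pi). \tag{13}$$

Taking $\pi=\beta_k$ in (12) and (13) shows that $\mathcal L_{k+1}\le\mathcal L_k$.

For general $\pi$, sum (13) over $k<K$. Using $\Phi_K\ge\mathcal L_K$ and $\Phi_0\le\mathcal L(\pi)+\log C_\pi$, we obtain

$$\sum_{k=0}^K\bigl(\mathcal L_k-\mathcal L(\pi)\bigr)\le\log C_\pi.$$

Monotonicity gives the stated rate.

**Convergence.** The policy set is compact, so a subsequence of $\beta_k$ converges to some $\beta_\infty$. By the rate bound, $\beta_\infty$ minimizes $\mathcal L$.

Take $\pi=\beta_\infty$. By (13), $\Phi_k$ is non-increasing. Along the subsequence it tends to $\mathcal L(\beta_\infty)$, so the whole sequence does. Equation (12) then gives $Q_k\to Q^{\beta_\infty}$.

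Let $x$ be a context that $\beta_\infty$ reaches with positive probability.

- If no relevant trajectory passes through $x$, then $h_k(x)=0$ for all $k$, and $\beta_k(\cdot\mid x)$ is constant.
- Otherwise, $Q^{\beta_\infty}(x)>0$. If it were zero, switching to $\beta_0$ from $x$ onward would increase the probability of some requested outcome and decrease none, contradicting optimality. By (11), $\beta_{k+1}(a\mid x)=Q_k(a\mid x)$, which therefore converges.

In both cases, the limit must be $\beta_\infty(\cdot\mid x)$. Induction over the time step gives $P_k\to P^{\beta_\infty}$. ∎

### C.2 Proof of Corollary 2

When all earlier transitions are deterministic, the action sequence $\mathbf a$ determines $(x_H,a_H)$. Under target $z$, policy (1) draws $\mathbf a$ from $P_k(\cdot\mid Z=z)$. Hence

$$P_{k+1}(\mathbf a)=\sum_z\nu(z)P_k(\mathbf a\mid Z=z)=P_k(\mathbf a)\,h_k(x_H,a_H).$$

For retargeting, $h_k(x_t,a_t)=h_k(x_{t+1})$ when $t<H$, so the factors in (11) telescope to the same multiplier. The two iterations therefore generate identical trajectory laws, and Theorem 3 applies.

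Finally,

$$J(\pi_{k+1})=\sum_{z,\mathbf a}\nu(z)\,P_k(\mathbf a\mid Z=z)\,\mathbb P(Z=z\mid\mathbf a).$$

This converges because $P_k$ converges and its limit gives positive probability to every outcome in the support of $\nu$. ∎
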